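# Note on the $L_p$ error of nonparametric M-estimation for spatial regression: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two theorems of Gheriballah and Rouane (2014) on kernel M-estimators for stationary mixing random fields, after correcting their statements. The score is bounded, smooth and monotone, the covariates have locally bounded pair densities, and the mixing rate on $\mathbb N^N$ is $O(t^{-2Nr})$. For the estimator restricted to a compact interval, and under second order smoothness, we obtain the expansion of the quadratic error and the $L_p$ rate $h^2+(\hat{\mathbf n}h^d)^{-1/2}$ for $p\le 2r$. The unrestricted estimator is treated under tail conditions. Examples show why corrections are needed.

*Keywords:* Kernel M-estimator, Random field, Strong mixing, Moment inequality, $L_p$ error.

*MSC:* 62G08, 62G35, 62M40.

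## 1 Introduction

Spatial data are usually dependent and often contain outliers. Kernel methods for mixing random fields go back to Tran (1990), and M-estimation to Huber (1964). The two were combined by Gheriballah et al. (2010). Errors in $L_p$ were studied by Crambes et al. (2008) for robust functional regression, by Doukhan and Lang (2009) for ratios of dependent sums, and by Ould Abdi et al. (2010) for the spatial conditional mode.

Gheriballah and Rouane (2014), hereafter GR, state an expansion of the quadratic error and an $L_p$ rate for the spatial M-estimator. Theirs is the only argument we know for these statements. It divides by a random derivative, which is controlled by an almost complete convergence lemma of Gheriballah et al. (2010). It then treats the empty window separately, and takes the higher moments from the inequality of Gao et al. (2008).

Our proof needs none of these three steps, and its only outside tool is the covariance inequality for bounded mixing variables. Monotonicity bounds the error by *truncated* kernel sums. Truncated moments are easy to estimate, because all terms containing two nearby sites can be discarded by a first moment bound.

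Several ingredients are classical. The use of monotonicity comes from Huber (1964), and the two ways of bounding a covariance are in Tran (1990). The induction that cuts a tuple at its largest gap follows Doukhan and Louhichi (1999); see Bakhtin and Bulinski (1997) for moment inequalities on fields. Discarding close pairs is familiar in extreme value theory (Leadbetter (1974)). Mammen et al. (2013) also truncate a kernel estimator before taking moments. We have not seen these ideas combined as in Lemma 4.2.

The theorems of GR are false if read literally, so we prove them with four corrections.

1. The estimator may have no finite moment (Example 1). We restrict it to a compact interval, or else impose a tail condition (Corollary 4.1).
2. The order $p$ must be tied to the mixing rate (Example 3). We take $p\le2r$, where $r$ is the integer in the mixing hypothesis. The proof in GR also works with $p=2r$.
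3. A bias of order $h^2$ does not follow from one derivative (Example 2). We use the second derivative, which appears in the conclusion of GR but not in their hypotheses.
4. The constants in the quadratic error must be changed, and a term $o(h^4)$ added (Example 2).

No hypothesis on the dependence, the joint densities, the kernel or the bandwidth is strengthened.

Sections 2 and 3 fix the model and the assumptions. Section 4 states the theorems and derives them from three lemmas. The appendix proves the lemmas and gives the examples.

## 2 The model

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb N^N$, be a strictly stationary field in $\mathbb R^d\times\mathbb R$, each $Z_{\mathbf i}$ having the law of $(X,Y)$. It is observed on a rectangle $\mathcal I_{\mathbf n}$ with $\hat{\mathbf n}=n_1\cdots n_N$ sites. All sums over sites run through $\mathcal I_{\mathbf n}$, and limits are taken as $\mathbf n\to\infty$.

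Fix $x\in\mathbb R^d$ and a measurable score $\psi=\psi_x$. The target $\theta=\theta_x$ solves $\mathbb E[\psi(Y,\theta)\mid X=x]=0$. Given a kernel $K$ and a bandwidth $h$, put
$$\delta=h^d,\qquad m=\hat{\mathbf n}h^d,\qquad K_{\mathbf i}=K\big((x-X_{\mathbf i})/h\big),$$
$$\hat f=\frac1m\sum_{\mathbf i}K_{\mathbf i},\qquad \hat g(t)=\frac1m\sum_{\mathbf i}K_{\mathbf i}\,\psi(Y_{\mathbf i},t).$$
The estimator $\hat\theta$ of GR is the zero of $\hat g$.

Let $\Theta$ be any compact interval with $\theta$ in its interior, and let $\tilde\theta$ minimize $|\hat g|$ on $\Theta$. If $\hat f=0$, both estimators are set equal to a fixed point of $\Theta$. For a strictly monotone score, $\tilde\theta$ is the point of $\Theta$ nearest to $\hat\theta$ whenever $\hat\theta$ exists. Taking $\Theta=[\theta-c,\theta+c]$ therefore also gives results for the truncated loss $\min(|\hat\theta-\theta|,c)$.

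As in GR, the strong mixing coefficient between the $\sigma$-fields generated by the field on two finite sets $E,E'$ satisfies
$$\alpha(E,E')\le s(\operatorname{Card}E,\operatorname{Card}E')\,\varphi(\operatorname{dist}(E,E')),\tag{2.1}$$
where $\varphi\downarrow0$ and $s$ is nondecreasing in each variable. We need no growth condition on $s$. If $\xi,\xi'$ are bounded and measurable with respect to these two $\sigma$-fields, then (Ibragimov (1962))
$$|\operatorname{Cov}(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\,\alpha(E,E').\tag{2.2}$$

## 3 Assumptions

Let $f$ be the density of $X$, write $\psi'=\partial\psi/\partial t$, and set
$$\begin{aligned}g(u)&=\mathbb E[\psi(Y,\theta)\mid X=u]f(u),\\ \lambda(u)&=\mathbb E[\psi^2(Y,\theta)\mid X=u]f(u),\\ \Gamma(u)&=\mathbb E[\psi'(Y,\theta)\mid X=u]f(u).\end{aligned}$$
The letter $C$ denotes constants that do not depend on $\mathbf n$ or on the sites.

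**(A1)** The functions $f,g,\lambda,\Gamma(\cdot)$ are continuous at $x$, with $f(x)>0$ and $\Gamma:=\Gamma(x)\ne0$.

**(A2)** The functions $\psi(y,\cdot)$ are differentiable, and are all strictly increasing or all strictly decreasing. The functions $\psi(\cdot,\theta)$ and $\psi'(\cdot,\theta)$ are bounded, and
$$\omega(\varepsilon):=\sup_y\sup_{|t-\theta|\le\varepsilon}|\psi'(y,t)-\psi'(y,\theta)|\to0\quad\text{as }\varepsilon\to0.$$

**(A3)** For $\mathbf i\ne\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density with $|f_{\mathbf i,\mathbf j}(u,v)-f(u)f(v)|\le C$.

**(A4)** For some integer $r\ge1$, we have $\varphi(t)\le Ct^{-2Nr}$ for $t\ge1$.

**(A5)** $K$ is a bounded symmetric density with compact support.

**(A6)** $h\to0$.

These follow from hypotheses (H1)–(H6) of GR and their condition $\Gamma\neq0$. Only (A4) needs checking. Their (H4) requires
$$T^a\sum_{t\ge T}t^{Nr-1}\varphi(t)^{(qr-2)/(qr)}\to0\quad\text{for some }a\ge Nr\,\frac{qr-2}{qr+2-4r},$$
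where $qr>4r-2$ (we have restored the parentheses in the exponent). Thus $a\ge Nr$, and the exponent of $\varphi$ lies in $(0,1)$. Keeping only the terms $T\le t\le2T$ gives $T^{2Nr}\varphi(2T)\to0$. This yields (A4) with the same $r$.

## 4 Main results

A change of variables and (A1) give
$$\mathbb E\hat f\to f(x),\qquad \mathbb E\hat g'(\theta)\to\Gamma,\qquad b:=\mathbb E\hat g(\theta)=\int K(u)g(x-hu)\,du\to g(x)=0.$$
If $g$ is twice differentiable at $x$, Taylor's formula and the symmetry of $K$ give
$$b=\Gamma Bh^2+o(h^2),\qquad B=\frac1{2\Gamma}\int u^{\top}\nabla^2g(x)\,u\;K(u)\,du.\tag{4.1}$$

### 4.1 Mean square error

**Theorem 4.1.** *Assume (A1)–(A6), and let $A=\lambda(x)\Gamma^{-2}\int K^2$. Then*
$$\mathbb E(\tilde\theta-\theta)^2=\frac{b^2}{\Gamma^2}\big(1+o(1)\big)+\frac{A}{\hat{\mathbf n}h^d}+O\Big(\frac1{\hat{\mathbf n}h^d}\Big).$$
*If $g$ is twice differentiable at $x$, the first term is $B^2h^4+o(h^4)$. If $r\ge2$ and $\hat{\mathbf n}h^d\to\infty$, the $O$ may be replaced by $o$.*

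The $O$ remainder is the one stated in GR. The last assertion sharpens it, and we do not claim it for $r=1$.

Write $\Delta=\tilde\theta-\theta$ and
$$V=|\hat g(\theta)-b|+|\hat g'(\theta)-\mathbb E\hat g'(\theta)|+|\hat f-\mathbb E\hat f|.$$
Since $\Delta$ is bounded, both theorems are trivial when $m<1$. From now on $m\ge1$ and $\mathbf n$ is large. The following lemmas hold under (A1)–(A6) and are proved in the appendix.

**Lemma 4.1.** $\;|\Delta|\le C\big(|b|+\min(1,V)\big)$.

**Lemma 4.2.** $\;\mathbb E\min(V^2,V^{2r})\le Cm^{-r}$.

**Lemma 4.3.** $\;m\operatorname{Var}\hat g(\theta)=\Gamma^2A+o(1)+O(\delta^{1-1/r})$.

Condition (A4) remains true when $r$ is decreased, and so does Lemma 4.2. In particular, $\mathbb EV^2\le C/m$.

**Proof of Theorem 4.1.** For those $\mathbf n$ with $mb^2\le1$, Lemmas 4.1 and 4.2 give $\mathbb E\Delta^2=O(1/m)$, which is the first assertion. Along the remaining $\mathbf n$ we have $m\to\infty$. So it suffices to treat the case $m\to\infty$.

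Then $V\to0$ and $\Delta\to0$ in probability. With probability tending to one, $\hat f>0$ and $\tilde\theta$ is interior to $\Theta$, so that $\hat g(\tilde\theta)=0$. On this event the mean value theorem gives
$$|\hat g(\theta)+\Delta\,\hat g'(\theta)|\le|\Delta|\,\omega(|\Delta|)\hat f.$$
Hence $\hat g(\theta)=-\Delta(\Gamma+o_P(1))$ there. By Lemma 4.1 and the bound $|\hat g(\theta)|\le|b|+V$, the ratio
$$\rho=\frac{|\Gamma^2\Delta^2-\hat g(\theta)^2|}{b^2+V^2}\qquad(0/0=0)$$
is bounded by a constant and tends to zero in probability. Thus $\|\rho\|_2\to0$, and
$$\big|\Gamma^2\,\mathbb E\Delta^2-b^2-\operatorname{Var}\hat g(\theta)\big|\le o(b^2)+\mathbb E(\rho V^2).$$

The last term is $O(1/m)$. If $r\ge2$, we separate the cases $V\le1$ and $V>1$, and use the Cauchy–Schwarz inequality and Lemma 4.2:
$$\mathbb E(\rho V^2)\le\|\rho\|_2\big(\mathbb E\min(V^2,V^4)\big)^{1/2}+C\,\mathbb E\min(V^2,V^4)=o(1/m).$$
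Lemma 4.3 and (4.1) complete the proof. ∎

### 4.2 Convergence in $L_p$ norm

**Theorem 4.2.** *Assume (A1)–(A6) and $1\le p\le2r$. Then $\|\tilde\theta-\theta\|_p=O(|b|+m^{-1/2})$. In particular, if $g$ is twice differentiable at $x$,*
$$\|\tilde\theta-\theta\|_p=O(h^2)+O\big((\hat{\mathbf n}h^d)^{-1/2}\big).$$

If (A4) holds for every $r$, this covers every finite $p\ge1$.

**Proof.** Since $\min(1,V)^{2r}\le\min(V^2,V^{2r})$, Lemmas 4.1 and 4.2 give $\|\Delta\|_p\le\|\Delta\|_{2r}\le C(|b|+m^{-1/2})$. Now apply (4.1). ∎

The restriction to $\Theta$ can be removed when the tails allow it.

**Corollary 4.1.** *Assume (A1)–(A6), and suppose that each $\psi(y,\cdot)$ has a zero $\tau(y)$.*

*(i) If $\tau(Y)$ is bounded, both theorems hold for $\hat\theta$.*

*(ii) Let $m\to\infty$ and $1\le p<2r$. Suppose that $\mathbb E[|\tau(Y)|^\kappa\mid X=u]$ is bounded near $x$ for some $\kappa>2p(r+1)/(2r-p)$. Then $\|\hat\theta-\tilde\theta\|_p=o(m^{-1/2})$. Hence Theorem 4.2 holds for $\hat\theta$ with this $p$, and so does Theorem 4.1 if $p=2$.*

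**Proof.** When $\hat f>0$, the zero $\hat\theta$ lies between the least and the greatest $\tau(Y_{\mathbf i})$ with $K_{\mathbf i}>0$. In case (i), this gives $\hat\theta=\tilde\theta$ for a large enough $\Theta$.

In case (ii), bounding the maximum by a sum gives $\mathbb E|\hat\theta-\tilde\theta|^\kappa\le Cm$. If $\hat\theta\ne\tilde\theta$, then $\tilde\theta$ is an endpoint of $\Theta$, so by Lemma 4.1 $V$ exceeds a fixed positive constant. By Lemma 4.2, this has probability $O(m^{-r})$. Hölder's inequality yields
$$\|\hat\theta-\tilde\theta\|_p\le Cm^{1/\kappa-r(1/p-1/\kappa)}=o(m^{-1/2}).\qquad∎$$

## 5 Appendix

**Proof of Lemma 4.1.** Changing the sign of $\psi$ if necessary, we may assume that $\hat g$ is nondecreasing and $\Gamma>0$. Fix $\varepsilon>0$ with $\omega(\varepsilon)f(x)<\Gamma/2$, and put $D=\hat g'(\theta)-\omega(\varepsilon)\hat f$. For large $\mathbf n$ we have $\mathbb ED\ge\Gamma/2$, and so $D\ge\Gamma/2-CV$.

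On $[\theta-\varepsilon,\theta+\varepsilon]$ we have $\hat g'\ge D$. By monotonicity and the definition of $\tilde\theta$,
$$D\min(|\Delta|,\varepsilon)\le|\hat g(\tilde\theta)-\hat g(\theta)|\le2|\hat g(\theta)|\le2(|b|+V).$$
This is true also when $\hat f=0$. It follows that $\min(|\Delta|,\varepsilon)\le C(|b|+V)$. Since $|\Delta|$ is at most the length of $\Theta$, we get $|\Delta|\le C\min(1,|b|+V)$. ∎

**A covariance bound.** For a bounded measurable function $v$, let $\eta_{\mathbf i}=K_{\mathbf i}v(Y_{\mathbf i})-\mathbb E[K_{\mathbf i}v(Y_{\mathbf i})]$. The densities $f$ and $f_{\mathbf i,\mathbf j}$ are uniformly bounded near $x$ and $(x,x)$. Therefore $|\eta_{\mathbf i}|\le C(K_{\mathbf i}+\delta)$, and
$$|\eta_{\mathbf i}|\le C,\qquad\mathbb E|\eta_{\mathbf i}|\le C\delta,\qquad\mathbb E|\eta_{\mathbf i}\eta_{\mathbf j}|\le C\delta^2\quad(\mathbf i\ne\mathbf j).\tag{5.1}$$

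We measure distances between sites in the maximum norm. Take a tuple of $k\le2r$ sites, repetitions allowed, with diameter $t\ge1$. Order it along a coordinate that realizes the diameter, and cut it at the largest gap. This gives two nonempty subtuples at distance at least $\max(1,t/k)$. The corresponding products $\Pi,\Pi'$ of the $\eta_{\mathbf i}$ satisfy
$$|\operatorname{Cov}(\Pi,\Pi')|\le Cw_t,\qquad w_t=\min(\delta^2,t^{-2Nr}).\tag{5.2}$$
The bound $\delta^2$ follows from (5.1) by keeping one factor of each product. The bound $t^{-2Nr}$ follows from (2.1), (2.2) and (A4). Splitting the sum at $t^N=\delta^{-1/r}$ gives
$$\sum_{t\ge1}t^{N-1}w_t\le C\delta^{2-1/r}\le C\delta.\tag{5.3}$$

**Proof of Lemma 4.2.** The function $F(z)=\min(z^2,z^{2r})$ satisfies $F(z+z')\le4^r(F(z)+F(z'))$. Each of the three terms of $V$ has the form $|S|/m$, with $S=\sum_{\mathbf i}\eta_{\mathbf i}$ for a bounded $v$. Splitting $v$ into its positive and negative parts, it suffices to prove $\mathbb EF(S/m)\le Cm^{-r}$ when $v\ge0$. In that case
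$$\sum_{\mathbf i}|\eta_{\mathbf i}|\le S+2\sum_{\mathbf i}\mathbb E[K_{\mathbf i}v(Y_{\mathbf i})]\le C(m+|S|).\tag{5.4}$$

Define $\ell>0$ by $\ell^N=\hat{\mathbf n}m^{-r}$. Call two sites *close* if they are distinct and at distance at most $\ell$. Call a tuple *admissible* if it does not contain three pairwise close sites.

*Step 1: admissible tuples.* We show by induction that
$$M_k:=\sum_{(\mathbf i_1,\dots,\mathbf i_k)\ \text{admissible}}|\mathbb E\,\eta_{\mathbf i_1}\cdots\eta_{\mathbf i_k}|\le Cm^{k/2},\qquad1\le k\le2r.\tag{5.5}$$
We have $M_1=0$. Let $k\ge2$, and let $\nu_t$ be the number of admissible $k$-tuples of diameter $t$. Tuples of diameter zero contribute at most $Cm$. We cut each of the others as in (5.2). Subtuples of an admissible tuple are admissible, so
$$M_k\le Cm+\sum_{j=1}^{k-1}\binom kjM_jM_{k-j}+C\sum_{t\ge1}\nu_tw_t.$$
By induction, only the last sum needs to be estimated.

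There are at most $C\hat{\mathbf n}t^{N-1}$ ways to choose two entries at distance $t$. If $t\le\ell$, admissibility forces every other entry to equal one of these two. If $t>\ell$, the other entries can be chosen in at most $Ct^{N(k-2)}$ ways. Considering the cases $t^N\le\sqrt m$ and $t^N>\sqrt m$, we see that
$$t^{N(k-2)}\le m^{k/2-1}+m^{k/2-r}\,t^{N(2r-2)}.$$
By (5.3) and the choice of $\ell$,
$$\begin{aligned}\sum_{t\geq1}\nu_tw_t&\le C\hat{\mathbf n}\,m^{k/2-1}\sum_{t\ge1}t^{N-1}w_t+C\hat{\mathbf n}\,m^{k/2-r}\sum_{t>\ell}t^{-N-1}\\&\le C\hat{\mathbf n}\delta\,m^{k/2-1}+C\hat{\mathbf n}\ell^{-N}m^{k/2-r}\le Cm^{k/2}.\end{aligned}$$
This proves (5.5).

*Step 2: discarding close pairs.* Expand $S^r=Q+R$, where $Q$ collects the $r$-tuples that contain no close pair. Two such tuples joined together form an admissible $2r$-tuple, since among any three entries two come from the same half. Hence
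$$\mathbb EQ^2\le M_{2r}\le Cm^r.$$
If $r=1$, then $S=Q$ and we are done.

Let $r\ge2$, and let $W$ be the sum of $|\eta_{\mathbf i}\eta_{\mathbf j}|$ over all close pairs. By (5.1) and (5.4),
$$\mathbb EW\le C\hat{\mathbf n}\ell^N\delta^2=Cm^{2-r},\qquad|R|\le CW(m+|S|)^{r-2}.$$
Since $Q^2=(S^r-R)^2\ge S^{2r}-2|S|^r|R|$, we obtain
$$S^{2r}\le Q^2+CW(m+|S|)^{2r-2}.$$
Consequently,
$$F(S/m)\le\frac{C\,S^{2r}}{m^2(m+|S|)^{2r-2}}\le C\Big(\frac{Q^2}{m^{2r}}+\frac W{m^2}\Big).$$
Both terms on the right have expectation at most $Cm^{-r}$. ∎

**Proof of Lemma 4.3.** Take $v=\psi(\cdot,\theta)$. By (5.2) and (5.3),
$$m^2\operatorname{Var}\hat g(\theta)=\hat{\mathbf n}\,\mathbb E\eta_{\mathbf i}^2+O(\hat{\mathbf n}\delta^{2-1/r}).$$
Moreover, $\mathbb E\eta_{\mathbf i}^2=\delta\int K^2(u)\lambda(x-hu)\,du-\delta^2b^2=\delta(\Gamma^2A+o(1))$. Dividing by $m=\hat{\mathbf n}\delta$ gives the result. ∎

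### Examples

These examples justify the corrections and are not used in the proofs. Take $N=d=1$, $x=0$, $K=\mathbf 1_{[-1/2,1/2]}$ and $\psi(y,t)=\arctan(t-y)$. Let the $X_i$ be standard normal and the $e_i$ standard Cauchy, all independent. Then $\mathbb E\arctan(t-e_i)=\arctan(t/2)$. Each example satisfies (H1)–(H6) of GR, with $\Gamma\neq0$.

**Example 1.** Let $Y_i=e_i$ and $h=n^{-1/5}$. With positive probability exactly one $K_i$ is nonzero, and then $\hat\theta=e_i$. So $\|\hat\theta-\theta\|_p=\infty$ for all $n$ and all $p\ge1$.

**Example 2.** Let $Y_i=|X_i|^\gamma+e_i$ with $\gamma>1$, and let $h=1/\log n$. Then $\theta=0$, $\Gamma=f(0)/2$ and $g(u)=-f(u)\arctan(|u|^\gamma/2)$. Theorem 4.1 gives
$$\mathbb E\Delta^2\sim h^{2\gamma}\Big(\int|u|^\gamma K(u)\,du\Big)^2.$$

- For $\gamma=3/2$, the function $g$ is continuously differentiable, but the rate $h^2$ fails.
- For $\gamma=2$, the constant $\Gamma^{-1}g''(0)\int u^2K^2$ printed in GR is twice the true $B$.
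- For $\gamma=4$, we have $B=0$ but $\mathbb E\Delta^2\ne O(1/m)$, so the term $o(h^4)$ cannot be dropped.

The variance constant printed in GR has $\Gamma$ in place of $\Gamma^2$. It changes when $\psi$ is rescaled, although the estimator does not.

**Example 3.** Let $L_j$, $j\in\mathbb Z$, be i.i.d. nonnegative integer variables, independent of the $X_i$ and $e_i$, with $\mathbb P(L_j>t)=(t+2)^{-6}$ for $t=0,1,\dots$. Put $\sigma_i=1$ if $L_{i-t}>t$ for some $t\ge0$, and $\sigma_i=0$ otherwise. Let $Y_i=\sigma_i+e_i$, $h=n^{-1/5}$ and $\Theta=[-1,2]$. Since $0<\mathbb P(\sigma_i=1)<1$, we have $0<\theta<1$.

Using only $t<T$ in the definition changes $\sigma_i$ with probability $O(T^{-5})$, and makes the field independent on sets at distance at least $T$. So (2.1) holds with $s(k,l)=C(k+l)$ and $\varphi(t)=t^{-5}$. Hypothesis (H4) then holds with $r=1$, $q=4$ and $a=1$.

Conditionally on $L_0>n$, the observations are i.i.d. with $Y_i=1+e_i$, so $\tilde\theta\to1$ in conditional probability by Theorem 4.2. Thus $\|\Delta\|_p\ge c\,n^{-6/p}$ for some $c>0$ and all large $n$. The rate $h^2+m^{-1/2}=2n^{-2/5}$ therefore fails for $p>15$. Some restriction on $p$ is thus necessary, although we do not claim that $2r$ is the best threshold.
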